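\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bo}{\bar\omega}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}

\title[Uniformly efficient estimators for $\beta$-Jacobi ensembles]{Uniformly efficient estimators for tail probabilities of the $k$-th extremal of $\beta$-Jacobi ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P$ be the probability that the $k$-th largest point of the $\beta$-Jacobi ensemble with $n$ points and parameters $p_1,p_2\ge n$ exceeds $x$. For fixed $\beta>0$ and $k\ge1$ we construct an unbiased estimator of $P$ that costs $O(n)$ operations and has variance at most $CP^2/(1+\log(1/P))$. The constant depends only on $\beta$ and $k$, and no asymptotic regime for $n,p_1,p_2,x$ is assumed. The estimator is therefore strongly efficient uniformly in these four parameters, and its relative error vanishes whenever $P\to0$. In the large deviation regime considered by Ma and Wang, a second bound allows $k$, $\beta$ and $1/\beta$ to grow like small powers of $n$.
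\end{abstract}

{\bf AMS Classification Subjects 2020:} 60B20, 60F10, 65C05

\section{Introduction}

Many tests in multivariate analysis reject when the largest roots of a Jacobi ensemble are large. Small $p$-values of such tests are out of reach of direct simulation, and a large deviation principle gives only their exponential order. Importance sampling can do better. Its guarantees, however, are usually proved along one asymptotic regime, while a user has one set of dimensions and one threshold. This paper gives a guarantee that holds for all of them.

\subsection{Efficiency of importance sampling}
For an unbiased estimator $F$ of a probability $P>0$, put
$$\RV(F)=\mathrm{Var}(F)/P^2 .$$
The mean of $N$ independent copies of $F$ has coefficient of variation $(\RV(F)/N)^{1/2}$. Along a sequence with $P\to0$, the estimator is \emph{asymptotically efficient} if $\log\E F^2/(2\log P)\to1$. It is \emph{strongly efficient} if $\RV(F)$ stays bounded, and it has \emph{vanishing relative error} if $\RV(F)\to0$; see \cite{AG}. Each property implies the previous one.

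\subsection{Motivations}
Put $h=\beta/2$, $p=p_1+p_2$ and $r_i=h(p_i-n+1)$. The ensemble $\cJ_n(p_1,p_2)$ has density
\begin{equation}\label{dens}
C_n^{p_1,p_2}\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_{i=1}^n\lambda_i^{r_1-1}(1-\lambda_i)^{r_2-1}
\end{equation}
on $(0,1)^n$, where
$$C_n^{p_1,p_2}=\prod_{j=1}^n\frac{\Gamma(1+h)\Gamma(h(p-n+j))}{\Gamma(1+hj)\Gamma(h(p_1-n+j))\Gamma(h(p_2-n+j))}.$$
With order statistics $\lambda_{(1)}<\dots<\lambda_{(n)}$, our target is
$$P=\mathbb P\big(\lambda_{(n-k+1)}>x\big),\qquad 1\le k\le n\le\min\{p_1,p_2\},\quad 0<x<1.$$

For the largest eigenvalue of the $\beta$-Laguerre ensemble, Jiang, Leder and Xu \cite{JLX} sample $n-1$ points from a smaller ensemble and put the last point beyond the threshold. They prove asymptotic efficiency, and strong efficiency when $n^{5/3}=O(p_1)$. Ma and Wang \cite{MW1} adapted this scheme to the Jacobi ensemble with $k=1$, under the assumption
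$${\bf A}:\qquad \frac{p_1}{p_2}\to\sigma\in[0,\infty),\qquad \frac n{p_1}\to\gamma<\min\{1,1/\sigma\},\qquad \log n=o(\beta n).$$
Their Theorem 3 gives asymptotic efficiency at the thresholds
\begin{equation}\label{thr}
x=\frac{p_1+y\sqrt{np_1}}{p},\qquad
\frac{(1-\sigma)\sqrt\gamma+2\sqrt{1+\sigma-\sigma\gamma}}{1+\sigma}<y<\frac1{\sigma\sqrt\gamma},
\end{equation}
with $y$ fixed. In \cite{MW2} they obtain strong efficiency, and in a subregime vanishing relative error, under conditions that include $\beta np_1^2=O(p_2)$ and $(\beta n)^5=O((\beta p_1)^3)$. Related asymptotic results are Forrester's formulas for the density outside the support \cite{Fo} and Baslingker's logarithmic tail estimates for the $k$-th eigenvalue of the Hermite and Laguerre ensembles \cite{Ba}.

The efficiency theorems above concern one eigenvalue, at a fixed distance from the edge on the chosen scale. We treat every fixed $k$ and remove the conditions on the dimensions and the threshold. We keep the idea of \cite{JLX,MW1} of separating the large points from the others. We also tilt the law of the others, by explicit amounts, to account for the repulsion exerted by the large points.

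\subsection{The IS estimator}
Set
$$m=n-k,\quad \alpha=p_1-n,\quad d=p_2-n+2k,\quad c=\frac{1-x}x,$$
$$\omega=d-\alpha c,\qquad \bo=d+\alpha c,\qquad R_i^2=\omega^2-4ci(i+\alpha+d)\quad(0\le i\le m).$$
Then $p=2m+\alpha+d$ and
\begin{equation}\label{edge}
x^2R_m^2=p^2(x-x_+)(x-x_-),
\end{equation}
where $x_\pm=p^{-2}\big(\sqrt{(p_1-k)(p-m)}\pm\sqrt{m(p_2+k)}\big)^2$. For $x>x_+$ the numbers $\omega$ and $R_i^2$ are positive. We take $R_i>0$ and define
\begin{equation}\label{Keps}
R=R_m,\qquad K=\frac R{1+c},\qquad \eps=\frac{c(\omega+m)(\bo+m+\alpha)}{R^3}.
\end{equation}
For $x\le x_+$ we put $\eps=\infty$. As a guide, if $k$ is fixed, $n$, $p_1$ and $p_2-n$ are of the same order, and $x>x_+$ stays away from $1$, then $\eps\asymp n^{-1}(x-x_+)^{-3/2}$.

For $1\le i\le m$ let
\begin{align*}
a_{2i-1}&=h(i+\alpha),& b_{2i-1}&=h(i+d),&\theta_{2i-1}&=\tfrac12(\bo/R_i-1),\\
a_{2i}&=hi,& b_{2i}&=h(i+\alpha+d+1),&\theta_{2i}&=\tfrac12(\omega/R_i-1).
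\end{align*}
Write $\mathrm B'(a,b)$ for the law with density $\xi^{a-1}(1+\xi)^{-a-b}/\mathrm B(a,b)$ on $(0,\infty)$. This is the law of a ratio of independent gamma variables of shapes $a$ and $b$. Given positive $\xi_1,\dots,\xi_{2m-1}$ and $y$, run the recursion
\begin{equation}\label{rec}
D_j=D_{j-1}-\xi_jE_{j-1},\qquad E_j=yD_{j-1}+\xi_jE_{j-1},\qquad (D_0,E_0)=(1,y).
\end{equation}
Put $\cD(y)=D_{2m-1}$ if all $D_j$ are positive, and $\cD(y)=0$ otherwise. If $m=0$, put $\cD=1$.

Let $s=h(K-2k+1)$. The sampling measure $Q$ is defined when $s>0$ and $a_j>k\beta\theta_j$ for all $j$. Under $Q$, the following are independent:
\begin{itemize}
\item $\xi_j\sim\mathrm B'(a_j-k\beta\theta_j,\ b_j+k\beta\theta_j)$ for $1\le j\le 2m-1$;
\item $z\in(0,1)^k$, with density $Z^{-1}\prod_{l<l'}|z_l-z_{l'}|^\beta\prod_lz_l^{s-1}$.
\end{itemize}
Thus $z$ is the ensemble $\cJ_k(K-k,k-1+1/h)$, and $Z^{-1}$ is its normalizing constant. With $\mathcal C=\binom nkC_n^{p_1,p_2}/C_m^{p_1-k,p_2+k}$, the estimator is
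\begin{equation}\label{F}
\begin{split}
F=\mathcal C Z c^{hk(d-k)}&\prod_{l=1}^kz_l^{r_2-s}(1+cz_l)^{-hp}\,\cD(cz_l)^\beta\\
\times&\prod_{j=1}^{2m-1}\frac{\mathrm B(a_j-k\beta\theta_j,b_j+k\beta\theta_j)}{\mathrm B(a_j,b_j)}\,\xi_j^{k\beta\theta_j}.
\end{split}
\end{equation}
Given $\eps_0>0$, let $F^*=F$ if $\eps\le\eps_0$. If $\eps>\eps_0$, let $F^*$ be the indicator of $\{\lambda_{(n-k+1)}>x\}$ under \eqref{dens}.

\subsection{Uniform efficiency of the estimator}

\begin{thm}\label{main}
Fix $\beta>0$ and $k\ge1$. There are $\eps_0>0$ and $C<\infty$, depending only on $\beta$ and $k$, with the following property. For all $n\ge k$, all real $p_1,p_2\ge n$ and all $x\in(0,1)$, the estimator $F^*$ is well defined and unbiased, and
$$\RV(F^*)\le\frac{C}{1+\log(1/P)}.$$
\end{thm}

For fixed $\beta$ and $k$, the relative error thus vanishes along every sequence with $P\to0$. This includes thresholds that leave the Tracy--Widom window arbitrarily slowly, thresholds tending to $1$, bounded $p_2-n$, bounded $n$, and $p_1/p_2\to\infty$.

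The second theorem controls the dependence on $\beta$ and $k$. Put $L=k+\beta+1/\beta$.

\begin{thm}\label{quant}
There is an absolute constant $C_0\ge1$ such that, if $\eps\le L^{-C_0}$ and $d\ge L^{C_0}$, then $F$ is well defined and unbiased, and $\RV(F)\le L^{C_0}\eps$.
\end{thm}

\begin{cor}\label{corA}
Assume {\bf A} and \eqref{thr}. If $L\le n^{1/(2C_0)}$, then $\RV(F)=O(n^{-1/2})$. If $\beta$ and $k$ are fixed, then $\RV(F)=O(1/n)$.
\end{cor}

\begin{rem}
The map $\lambda\mapsto1-\lambda$ exchanges $p_1$ and $p_2$, so the same results hold for $\mathbb P(\lambda_{(k)}<x)$.
\end{rem}

\begin{rem}
Assumption {\bf A} permits a wider range of varying $\beta$ than Corollary \ref{corA} does, and we make no claim in the rest of that range. We do not compute numerical values for $\eps_0$, $C$ or $C_0$. The estimator $F$ is unbiased whenever it is defined, so the choice of $\eps_0$ affects only the variance.
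\end{rem}

The proofs use the matrix model of Killip and Nenciu \cite{KN}. We analyse \eqref{rec} in the eigenbasis of the recursion with frozen coefficients, as Lambert and Paquette \cite{LP} do for the Gaussian $\beta$-ensemble. To pass from concentration to a second moment, we use the log-concavity of the distribution function of a convex function. This device appears in the work of Paouris and Valettas \cite{PV}.

Section 2 describes the simulation and proves unbiasedness. Sections 3 and 4 prove Theorems \ref{quant} and \ref{main}, respectively. Three auxiliary lemmas are proved in the Appendix.

\section{Simulation under the measure $Q$}

The odds $\ell_i=\lambda_i/(1-\lambda_i)$ have density
\begin{equation}\label{odds}
C_n^{p_1,p_2}\prod_{i<j}|\ell_i-\ell_j|^\beta\prod_i\ell_i^{r_1-1}(1+\ell_i)^{-hp}.
\end{equation}
Write the $k$ largest odds as $1/(cz_l)$. The event of interest is then $z\in(0,1)^k$. The factors of \eqref{odds} that involve only the other $m$ odds are proportional to the density of the odds of $\cJ_m(p_1-k,p_2+k)$. Collecting powers and using Lemma \ref{matrix}(i), we obtain
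\begin{equation}\label{palm}
P=\mathcal Cc^{hk(d-k)}\int_{(0,1)^k}\prod_{l<l'}|z_l-z_{l'}|^\beta\prod_l\frac{z_l^{r_2-1}}{(1+cz_l)^{hp}}\ \E\prod_l\cD(cz_l)^\beta\,dz,
\end{equation}
where the $\xi_j\sim\mathrm B'(a_j,b_j)$ are independent. Now $F$ is the integrand of \eqref{palm}, as a function of $(z,\xi)$, divided by the density of $Q$. Hence $\E^QF=P$. More generally,
\begin{equation}\label{restrict}
\E^Q\big[F;\ \max_lz_l<e^{-u}\big]=\mathbb P\big(\text{the $k$ largest odds exceed }e^u/c\big),\qquad u\ge0.
\end{equation}

\medskip\noindent{\bf Algorithm.}
\begin{enumerate}
\item Compute $\eps$. If $\eps>\eps_0$, sample the variables of Lemma \ref{matrix} for $\cJ_n(p_1,p_2)$ and run \eqref{rec} with $y=c$. Return $1$ if the sequence $(D_j)$ has at least $k$ sign changes, and $0$ otherwise.
\item If $\eps\le\eps_0$, sample the $\xi_j$ under $Q$. Sample $z$ from the $k\times k$ tridiagonal model of \cite{KN}.
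\item Run \eqref{rec} for $y=cz_1,\dots,cz_k$ and return \eqref{F}.
\end{enumerate}
One sample needs $O(n)$ beta variables, the spectrum of one $k\times k$ matrix, and $O(nk)$ further operations. The constant in \eqref{F} is computed once, with $O(n)$ values of the gamma function.

\section{Proof of Theorem \ref{quant}}

In this section $C$ denotes quantities bounded by an absolute power of $L$, and $a\lesssim b$ means $a\le Cb$. A quantity is \emph{small} if it is at most $L^{-C'}$ for a sufficiently large absolute $C'$. We write $\|\cdot\|$ for the $L^2$ norm. Put $G=-\log\cD$ and
\begin{equation}\label{Lam}
\Lambda=\frac{\omega-R-2mc}{2(1+c)},\qquad\text{so that}\qquad K=d-\frac{pc}{1+c}-2\Lambda .
\end{equation}
The main step is the following estimate.

\begin{prop}\label{conc}
Suppose that $\eps+1/d$ is small and $0\le\kappa\le k\beta$. Let $\xi_j\sim\mathrm B'(a_j-\kappa\theta_j,b_j+\kappa\theta_j)$ be independent. There is a number $G_0$ such that, for all $u\ge0$,
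$$\E\min\Big\{1,\Big(G(ce^{-u})-\sum_j\theta_j\log\xi_j+u\Lambda-G_0\Big)^2\Big\}\lesssim(1+Ku)^2\eps .$$
\end{prop}

The case $m=0$ is trivial, so let $m\ge1$. Put $w=1+Ku$. We may assume that $w^2\eps$ is small, since the left side is at most $1$. By Lemma \ref{det}(ii), $1/K$ is small too.

\subsection{Notation}\label{nota}
The sites $2i-1$ and $2i$ form \emph{level} $i$. We attach to them the numbers
$$\begin{array}{llll}
\text{site }2i-1:& A=i+\alpha,& B=i+d,& X=(\bo+R_i)/2,\\[2pt]
\text{site }2i:& A=i,& B=i+\alpha+d,& X=(\omega+R_i)/2.
\end{array}$$
A prime refers to the other site of the same level, which we call the partner. Both sites have $A+B=S_i:=2i+\alpha+d$ and $\theta=X/R_i-1$. Expanding gives
\begin{equation}\label{id}
X(X-R_i)=cAB,\qquad X-cA=X'-cA'=:Y,\qquad X(X'+A')=BY,
\end{equation}
\begin{equation}\label{id2}
(1+c)(AX'+A'X)=(S_i-R_i)Y .
\end{equation}
The identities \eqref{id} remain true when $R_i$ is replaced by $-R_i$. This replaces $X,X',Y$ by $X-R_i$, $X'-R_i$, $Y-R_i$. For each site put
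$$H=\theta(1+\theta)=\frac{cAB}{R_i^2},\quad \rho=\frac{\sqrt{cAB}}X=\sqrt{\frac\theta{1+\theta}},\quad v=\frac1A+\frac1B,\quad \pi=\frac{cAX'}{YR_i}.$$
Let $\bar v_i$ be the value of $v$ at site $2i$, so that $v\le\bar v_i\le2$ at both sites. For each level put
$$\delta_i=Hv=\frac{cS_i}{R_i^2},\qquad q_i=\sqrt{\delta_i\bar v_i},\qquad K_i=\frac{R_i}{1+c},\qquad \eps_i=\frac{c(\omega+i)(\bo+i+\alpha)}{R_i^3},$$
$$\mu_i=\frac{(X-R_i+A)(X'-R_i+A')}{(X+A)(X'+A')},\qquad \nu_i=1-\mu_i=\frac{S_iR_i}{(X+A)(X'+A')}.$$
Lemma \ref{det} collects the inequalities between these quantities. We often use $\theta v\le\delta_i$ and $\sqrt H\,v\le q_i$.

\subsection{The recursion in adapted coordinates}
Take $y=ce^{-u}$ in \eqref{rec}, multiply every $E_j$ by $e^u$, and put $\chi=1-e^{-u}$. The recursion becomes
$$D_j=D_{j-1}-(1-\chi)\xi_jE_{j-1},\qquad E_j=cD_{j-1}+\xi_jE_{j-1},\qquad(D_0,E_0)=(1,c).$$
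The \emph{coordinates} $(M,N)$ of a vector $(D,E)$ at a site are defined by
\begin{equation}\label{coord}
D=M+\rho N,\qquad \hat E:=\sqrt{A/(cB)}\,E=\rho M+N .
\end{equation}
Equivalently, $M=(1+\theta)(D-\rho\hat E)$ and $N=(1+\theta)(\hat E-\rho D)$.

Write $\xi_j=(A/B)e^{U_j}$. Step $j$ first multiplies $E$ by $e^{U_j}$. In coordinates this is the matrix
\begin{equation}\label{noise}
I+(e^{U_j}-1)\begin{pmatrix}-\theta&-\sqrt H\\ \sqrt H&1+\theta\end{pmatrix}.
\end{equation}
It then applies the deterministic step with $\xi=A/B$. From the coordinates at site $j$ to those at its partner, this step has the matrix
\begin{equation}\label{detstep}
\frac YX\left[\begin{pmatrix}1&0\\0&\sqrt{\mu_i}\end{pmatrix}+\chi\pi\begin{pmatrix}1&1/\rho\\-\rho'&-\rho'/\rho\end{pmatrix}\right].
\end{equation}
To see this, first let $\chi=0$. The coordinate axes are the lines $E/D=cB/X$ and $E/D=cB/(X-R_i)$. By \eqref{id} they are mapped to the axes of the partner, with $D$ multiplied by $Y/X$ and $(Y-R_i)/(X-R_i)$, respectively. The ratio of the two diagonal entries is therefore $(Y-R_i)/(Y\rho\rho')$. By \eqref{id}, this ratio is positive and its square is $\mu_i$. A nonzero $\chi$ adds $\chi(cA/X)(M+N/\rho)$ to $D$, which gives the second term.

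Before step $2i-1$, for $i\ge2$, we must pass from the coordinates at site $2i-3$ to those at site $2i-1$. Mark site $2i-3$ with a minus sign, and put $t=(AB_-/(BA_-))^{1/2}$ and $\hat\rho=\rho_-/\rho$. The change of coordinates is
\begin{equation}\label{change}
\begin{pmatrix}1+\theta(1-t\hat\rho)&\sqrt H(\hat\rho-t)\\ \sqrt H(t\hat\rho-1)&1+(1+\theta)(t-1)+\theta(1-\hat\rho)\end{pmatrix}.
\end{equation}

\subsection{Moment bounds for one step}
Call $I+\Xi$ \emph{admissible} at level $i$ if
\begin{equation}\label{adm}
\begin{gathered}
\|\Xi_{11}\|\lesssim\delta_i,\qquad |\E\Xi_{22}|+\|\Xi_{22}\|^2\lesssim\bar v_i+\delta_i,\\
|\E\Xi_{12}|+|\E\Xi_{21}|\lesssim\delta_i+q_i,\qquad\|\Xi_{12}\|+\|\Xi_{21}\|\lesssim\sqrt{\delta_i}.
\end{gathered}
\end{equation}

We first show that $e^{\theta U}$ times \eqref{noise} is admissible, where $U=U_j$. The variable $\xi_j$ is a ratio of gamma variables of shapes $a=a_j-\kappa\theta$ and $b=b_j+\kappa\theta$. The ratios $a/(hA)$ and $b/(hB)$ lie in $[1/2,2]$ and differ from $1$ by at most $C(1+\theta)v$. The digamma function satisfies $|\psi(a)-\log a|\le1/a$, and $|\psi^{(r-1)}(a)|\le C_r(a^{1-r}+a^{-r})$ for $r\ge2$. Hence
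$$|\E U|\lesssim(1+\theta)v\lesssim\sqrt v,\qquad \E U^8\lesssim v^4 .$$
For $\tau=4(1+\theta)$ we also have
$$\E e^{\tau U}\le\Big(\frac{a+\tau}{hA}\Big)^\tau\Big(\frac{hB}{b-\tau}\Big)^\tau e^{\tau/(b-\tau)}\lesssim1,$$
because $\tau\theta/A\le4\delta_i$ and $\tau^2/B$ is small. Put
$$f=e^{\theta U}\big(1-\theta(e^U-1)\big)-1,\qquad g=e^{\theta U}(e^U-1),\qquad \Omega=\max\{1,e^{(1+\theta)U}\}.$$
Then $|f|\le HU^2\Omega$, $|g|\le|U|\Omega$ and $|g-U|\le(1+\theta)U^2\Omega$. By H\"older's inequality,
$$\|f\|\lesssim\delta_i,\qquad\|g\|\lesssim\sqrt v,\qquad|\E g|\lesssim(1+\theta)v .$$
The matrix in question has $\Xi_{11}=f$, $\Xi_{21}=-\Xi_{12}=\sqrt Hg$ and $\Xi_{22}=f+(1+2\theta)g$. So \eqref{adm} holds.

The deterministic matrix \eqref{change} is admissible as well. Indeed $|t-1|\lesssim v$, and Lemma \ref{det}(iii) gives $0\le X_-/X-1\le\delta_i/(1+\theta)=\theta v$. Thus $|\hat\rho-1|\lesssim(1+\theta)v$, and \eqref{adm} follows. Finally, since $\delta_i+q_i\lesssim\sqrt{\delta_i}$, the product of an admissible matrix and a deterministic admissible matrix is admissible.

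Let $I+\Xi_j$ be $e^{\theta_jU_j}$ times \eqref{noise}, multiplied on the right by \eqref{change} when $j\ge3$ is odd. These matrices are independent and admissible, and they do not depend on $u$.

At site $1$, the initial vector $(1,c)$ has coordinates $(Y/R_1)(1,N_0)$, where
$$|N_0|=\sqrt{cA/B}\;\frac{\theta'R_1+1}Y\le\theta'+\sqrt{\delta_1}\le2\sqrt{\delta_1}.$$
Here we used $Y\ge XR_1/B$ and $Y^2\ge R_1^2A/(BB')$, both of which follow from \eqref{id}. We also used $\theta'\le\theta'\bar v_1\le\delta_1$.

\subsection{Proof of Proposition \ref{conc}}
Start from $(M_0,N_0)=(1,N_0)$ and define
$$\binom{M_j^\circ}{N_j^\circ}=\frac{I+\Xi_j}{1+\E(\Xi_j)_{11}}\binom{M_{j-1}}{N_{j-1}},$$
$$M_j=M_j^\circ+\frac{\chi\pi N_j^\circ}{\rho(1+\chi\pi)},\qquad
N_j=\frac{\sqrt{\mu_i}\,N_j^\circ-\chi\pi\rho'(M_j^\circ+N_j^\circ/\rho)}{1+\chi\pi},$$
where $i$ is the level of $j$. By \eqref{detstep}, the coordinates of $(D_j,E_j)$ at the partner of $j$ equal $(M_j,N_j)$ times
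\begin{equation}\label{factor}
\prod_{l\le j}e^{-\theta_lU_l}(1+\chi\pi_l)
\end{equation}
times a positive constant that does not depend on $u$.

Put $\zeta_i=w(\delta_i+q_i)R_i/R$. Lemma \ref{det} gives $\pi\le\delta_iK_i$ and $\delta_i+q_i\lesssim\sqrt{\delta_i\nu_i}\le\nu_i\sqrt{\eps_i}$. Also $1/\rho\le1+1/\sqrt H$. Therefore
\begin{equation}\label{chi}
\chi\pi\le\frac{w\delta_iR_i}R\le w\nu_i\sqrt{\eps\eps_i},\qquad
\frac{\chi\pi}\rho\le\zeta_i\lesssim w\nu_i\sqrt\eps .
\end{equation}

We prove by induction on $j$ that
\begin{equation}\label{ind}
\|M_j\|\le2,\qquad\|N_j\|\le C_1\sqrt{\eps_i},
\end{equation}
with a constant $2\le C_1\lesssim1$ chosen below. For $j=0$ take $i=1$. Suppose that \eqref{ind} holds before step $j$, and recall that $\eps_i$ increases with $i$. Independence and \eqref{adm} give
$$\|N_j^\circ\|^2\le\big(1+C(\bar v_i+\delta_i)\big)\|N_{j-1}\|^2+C(\delta_i+q_i)\|N_{j-1}\|+C\delta_i .$$
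By Lemma \ref{det}(i) and (iii), $\mu_i(1+C(\bar v_i+\delta_i))\le1-7\nu_i/8$. The middle term is at most $\nu_i\|N_{j-1}\|^2/8+C\delta_i$. Thus
$$\mu_i\|N_j^\circ\|^2\le(1-3\nu_i/4)\|N_{j-1}\|^2+C_2\nu_i\eps_i,$$
where $C_2\lesssim1$ does not depend on $C_1$. Choose $C_1^2=\max\{4C_2,4\}$. Since $\|N_j^\circ\|\lesssim\sqrt{\eps_i}$ and $\|M_j^\circ\|\lesssim1$, the bounds \eqref{chi} yield
$$\|N_j\|\le(1-\nu_i/4)C_1\sqrt{\eps_i}+Cw\nu_i\sqrt{\eps\eps_i}\le C_1\sqrt{\eps_i}.$$

The increment $M_j-M_{j-1}$ is the sum of a martingale difference and a remainder. The martingale difference comes from the centered first row of $\Xi_j$, and its norm is at most $C\sqrt{\delta_i\eps_i}$. The remainder comes from $\E(\Xi_j)_{12}$ and from the term containing $\chi$, and its norm is at most $C\zeta_i\sqrt{\eps_i}$. By Doob's inequality and Lemma \ref{det}(i) and (iii),
\begin{equation}\label{doob}
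\Big\|\max_{l\le j}|M_l-1|\Big\|\lesssim\Big(\sum_i\delta_i\eps_i\Big)^{1/2}+\sum_i\zeta_i\sqrt{\eps_i}\lesssim w\sqrt\eps .
\end{equation}
The right side is small, so the induction closes.

Outside an event of probability at most $Cw^2\eps$, we have $\max_j|M_j-1|\le1/4$ and $|N_{2m-1}|\le1/4$. Then every $D_j$ is positive. Indeed, if $D_{j-1},E_{j-1}>0$ then $E_j>0$, and $M_j>0$ forces $D_j>0$ by \eqref{coord}. By \eqref{factor}, there is a number $G_0$, not depending on $u$, such that outside the exceptional event
$$G(ce^{-u})-\sum_j\theta_j\log\xi_j-G_0=-\sum_j\log(1+\chi\pi_j)-\log(M_{2m-1}+\rho_{2m}N_{2m-1}).$$
The last term is controlled by \eqref{ind} and \eqref{doob}. For the sum, \eqref{chi} and Lemma \ref{det} give
$$\Big|\sum_j\log(1+\chi\pi_j)-u\Lambda\Big|\le\sum_j(\chi\pi_j)^2+u\Big|\sum_j\pi_j-\Lambda\Big|+u^2\Lambda\lesssim w^2\eps .$$
This proves the proposition. \qed

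\subsection{Proof of Theorem \ref{quant}}\label{pf2}
Since $1/K$ is small, $s\ge hK/2$. Since $\theta/A\le\eps$, we have $k\beta\theta_j\le a_j/2$. So $F$ is defined, and it is unbiased by Section 2. Put $u_l=-\log z_l$ and
$$\phi(u)=\log\frac{1+ce^{-u}}{1+c}+\frac{cu}{1+c}.$$
By \eqref{Lam}, $r_2-s=hpc/(1+c)+\beta\Lambda$. Hence $F$ is a constant multiple of $e^{-\mathcal X}$, where
\begin{equation}\label{calX}
\mathcal X=\sum_{l=1}^k\Big[\beta\Big(G(ce^{-u_l})-\sum_j\theta_j\log\xi_j+u_l\Lambda-G_0\Big)+hp\,\phi(u_l)\Big].
\end{equation}
This is a convex function of $(u,\log\xi)$ by Lemma \ref{matrix}(ii). It is symmetric in $u$, so we may order the $u_l$. The law of $(u,\log\xi)$ under $Q$ is then log-concave.

Selberg's integral shows that $\sum_lu_l$ is distributed as a sum of independent variables $-\log\mathrm{Beta}(s+jh,1+(k-1)h)$, $0\le j<k$. Hence $\E^Q(1+Ku_l)^2\lesssim1$.

Next, $\min\{1,p\phi(u)\}\lesssim(1+Ku)^2\eps$. If $c\le1$ or $u\le2$, this follows from $\phi''\lesssim c/(1+c)^2$ on $[0,u]$ and $pc/(1+c)^2=\delta_mK^2\le\eps K^2$. Otherwise $\eps\ge c/R\ge1/(2K)$, so that $(1+Ku)^2\eps\ge1$.

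Applying Proposition \ref{conc} with $\kappa=k\beta$, conditionally on $z$, we get $\E^Q\min\{1,\mathcal X^2\}\lesssim\eps$. Lemma \ref{lc} completes the proof. \qed

\subsection{Proof of Corollary \ref{corA}}
We have $k\le\sqrt n$. Under {\bf A},
$$\frac{px_\pm-p_1}{\sqrt{np_1}}\longrightarrow\frac{(1-\sigma)\sqrt\gamma\pm2\sqrt{1+\sigma-\sigma\gamma}}{1+\sigma}.$$
By \eqref{thr} and \eqref{edge}, $c\asymp p_2/p_1$ and $R\asymp p_2\sqrt{n/p_1}$, with constants that do not depend on $\beta$ or $k$. It follows that $\omega+m\asymp R$ and $\bo+m+\alpha\asymp p_2$, so $\eps\asymp1/n$. Also $\liminf d/n>0$, because $\gamma\sigma<1$. Now apply Theorem \ref{quant}. \qed

\section{Proof of Theorem \ref{main}}

From now on, implied constants depend only on $\beta$ and $k$ unless stated otherwise. Fix $n,p_1,p_2$, and regard $P,R,K,\eps$ as functions of $c$. Then $P$ is increasing and $K$ is decreasing. Let $c_e=(1-x_+)/x_+\in(0,\infty]$. By Lemma \ref{det}(iv), $\eps$ increases from $0$ to $\infty$ on $(0,c_e)$. Define $c_*$ by $\eps(c_*)=\eps_0$, and mark values at $c_*$ with a star. Put $d_0=L^{C_0}$ and $\eta=\min\{h,1\}$.

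For sufficiently small $\eps_0$ we shall check three claims.
\begin{itemize}
\item[(1)] If $d<d_0$ and $c\le c_*$, then $F$ is defined and
\begin{equation}\label{cl1}\RV(F)\lesssim\eps^\eta .\end{equation}
\item[(2)] If $c\le c_*$, then
\begin{equation}\label{cl2}\frac{d\log P}{d\log c}\lesssim K .\end{equation}
\item[(3)] For some $P_0>0$ depending only on $\beta,k,\eps_0$,
\begin{equation}\label{cl3}P(c_*)\ge P_0 .\end{equation}
\end{itemize}

These claims imply the theorem. If $c>c_*$, then $P\ge P_0$ and $\RV(F^*)\le1/P_0$, which suffices. If $c\le c_*$, then \eqref{cl2} and Lemma \ref{det}(iv), together with $K\le d$, give
$$\log\frac{P_0}{P(c)}\lesssim\int_c^{c_*}K(y)\frac{dy}y\le\min\Big\{\frac2\eps,\ d\log\frac{\eps_0}\eps\Big\}.$$
When $d\ge d_0$, combine the first bound with Theorem \ref{quant}. When $d<d_0$, combine the second with \eqref{cl1}.

\subsection{The verification of \eqref{cl1}}
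Since $K\le d<d_0$, Lemma \ref{det}(ii) gives $\bo/R\le2$ for small $\eps_0$. Thus $R\asymp\omega\asymp\bo\asymp d\asymp1$ and $\eps\asymp cnp_1$. It follows that
$$0\le d-K\lesssim\eps,\qquad\Lambda\lesssim\eps,\qquad pc\lesssim\eps,\qquad\sum_{i=1}^m\delta_i\lesssim\eps .$$
In particular $s=r_2+O(\eps)\ge h/2$. Also $k\beta\theta_j\le a_j/2$ as before, so $F$ is defined.

In \eqref{calX} take $G_0=-\E^Q\sum_j\theta_j\log\xi_j$. Then
$$\mathrm{Var}\sum_j\theta_j\log\xi_j\lesssim\sum_j\theta_j^2v_j\lesssim\eps,\qquad \E^Qu_l^2\lesssim1,\qquad p\phi(u)\lesssim\eps u^2 .$$
Let $T$ be as in Lemma \ref{matrix}(iv). If $cT\le1/2$, then $0\le G(cz_l)\le2cT$. The tilt makes every $\xi_j$ stochastically smaller, so $\E^Q(cT)^\eta\lesssim\eps^\eta$. Hence $\E^Q\min\{1,\mathcal X^2\}\lesssim\eps^\eta$, and Lemma \ref{lc} gives \eqref{cl1}.

\subsection{The verification of \eqref{cl2}}
By Theorem \ref{quant} and \eqref{cl1}, we may assume $\RV(F)\le1/100$ for all $c\le c_*$. The density of $z$ is homogeneous, so
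$$Q\big(\max_lz_l<e^{-u}\big)=e^{-hk(K-k)u}.$$
Take $u=1/(hk(K-k))$. By \eqref{restrict} and the Cauchy--Schwarz inequality,
$$P(ce^{-u})\ge(e^{-1}-1/10)P(c)\ge P(c)/4 .$$
By \eqref{odds}, the ordered logarithms of the odds have a log-concave density. Pr\'ekopa's theorem \cite{Pr} states that marginals of log-concave functions are log-concave. Hence
\begin{equation}\label{concave}
\log P\text{ is a concave function of }\log c\text{ on the whole line.}
\end{equation}
Its derivative at $\log c$ is therefore at most $(\log4)/u\lesssim K$.

\subsection{The verification of \eqref{cl3} when $K_*\eps_0\ge100$}
We show that the other $m$ points confine the $k$ largest ones to a region close to the threshold.

\emph{Step 1: the scale.} By Lemma \ref{det}(ii) and (iv), the value of $-d\log R/d\log c$ at $c_*$ lies in $[K_*\eps_0/5,\,2K_*\eps_0]$. So $R$ is not constant, and $c_e<\infty$. The polynomial $R^2$ is $c_e-c$ times a nonincreasing affine function that is nonnegative at $c_e$. Hence
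$$\sqrt{\Delta''/\Delta'}\le\frac{R(c_e-\Delta'')}{R(c_e-\Delta')}\le\Delta''/\Delta'\qquad(0<\Delta'<\Delta''<c_e).$$
With $\Delta=c_e-c_*$, we deduce that
\begin{equation}\label{Delta}
20\le K_*\eps_0/5\le c_*/\Delta\le4K_*\eps_0 .
\end{equation}
On $[c_e-5\Delta,c_e-\Delta/2]$ we have $K\asymp K_*$ and $\eps\le32\eps_0$. Also $d\ge K_*\ge100/\eps_0$. So Proposition \ref{conc} applies throughout this interval.

\emph{Step 2: the untilted ensemble.} Let $\tilde\ell_1\ge\dots\ge\tilde\ell_m$ be the odds of $\cJ_m(p_1-k,p_2+k)$, and let
$$\dot G(c)=\frac{dG}{d\log c}=\sum_i\frac{c\tilde\ell_i}{1-c\tilde\ell_i}.$$
Apply Proposition \ref{conc} with $\kappa=0$, once with $u=0$ and once with $u=1/K$. Since $G$ is convex in $\log c$, for each $c$ in the interval we get, with probability at least $0.99$,
$$c\tilde\ell_1<1,\qquad\dot G(ce^{-1/K})-CK\sqrt{\eps_0}\le\Lambda(c)\le\dot G(c)+CK\sqrt{\eps_0}.$$
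Use this at the three points $\bar c=c_e-4\Delta$, $c_*$ and $c_*+\Delta/2$. Put $c_0=\bar ce^{-1/K(\bar c)}$, so that $0<c_*-c_0\le4\Delta$ by \eqref{Delta}. Define
$$\tilde W(c)=d-\frac{pc}{1+c}-2\sum_{i>k}\frac{c\tilde\ell_i}{1-c\tilde\ell_i},$$
with the value $-\infty$ if some denominator is not positive. By \eqref{Lam} and $R(\bar c)\ge2R_*$, for small $\eps_0$ we have, with probability at least $0.97$,
$$(1+c_0)\tilde W(c_0)\ge1.9R_*,\qquad(1+c_*)\tilde W(c_*)\le1.1R_* .$$
For the second inequality, note that $\tilde\ell_1<1/(c_*+\Delta/2)$. Each of the at most $k$ terms of $\dot G(c_*)$ omitted from $\tilde W$ is thus at most $2c_*/\Delta\le8K_*\eps_0$.

The function $(1+c)\tilde W(c)$ is concave in $c$. At $c_1=c_*+15\Delta\le2c_*$ it is therefore at most $-1.9R_*$. Hence $\tilde W(c_1)\le-K_*/2$.

\emph{Step 3: the original ensemble.} Define $W$ in the same way from the odds $\ell_1\ge\dots\ge\ell_n$ of $\cJ_n(p_1,p_2)$. By Lemma \ref{matrix}(iii), $W(c_1)\le-K_*/2$ with probability at least $0.97$. Condition on values of $\ell_{k+1},\dots,\ell_n$ for which this holds. The points $t_l=-\log\ell_l$, $l\le k$, then have density proportional to
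$$\prod_{l<l'}|e^{t_l}-e^{t_{l'}}|^\beta\prod_lV(t_l),\qquad V(t)=\frac{e^{r_2t}}{(1+e^t)^{hp}}\prod_{i>k}(1-e^t\ell_i)_+^\beta .$$
The support of $V$ is a left half-line or the whole line. On it, $(\log V)'(t)\le hW(e^t)$, and this is at most $-hK_*/2$ for $t\ge\log c_1$.

Put $y_l=(t_l-\log c_1)_+$ and consider the change of variables $t_l\mapsto t_l-y_l/2$. Its Jacobian is at least $2^{-k}$. It multiplies the Vandermonde factor by at least $2^{-\beta k^2}e^{-hk\sum y_l}$, and it multiplies $\prod_lV(t_l)$ by at least $e^{hK_*\sum y_l/4}$. For small $\eps_0$ we have $K_*\ge8k$. The conditional expectation of $e^{hK_*\sum y_l/8}$ is therefore at most $2^{k+\beta k^2}$.

Markov's inequality now gives $P(c_1e^{C/K_*})\ge2/5$. By \eqref{Delta},
$$\log(c_1e^{C/K_*}/c_*)\lesssim1/(\eps_0K_*).$$
So \eqref{cl2} and \eqref{concave} yield $P(c_*)\ge e^{-C/\eps_0}$.

\subsection{The verification of \eqref{cl3} when $K_*\eps_0<100$}
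Here implied constants may also depend on $\eps_0$. Lemma \ref{det}(ii) gives $R_*\asymp\omega_*\asymp\bo_*\asymp d$. Therefore
$$d\lesssim1+c_*,\qquad c_*(d+m)(d+m+\alpha)\asymp d^3 .$$

Suppose first that $c_*\le1$. Then $d\asymp1$ and $c_*\asymp1/(np_1)$. By Lemma \ref{matrix}(iv), there is $c\le c_*$ with $c\asymp c_*$ and $\mathbb P(cT\le1/2)\ge1/2$. On this event $\cD(cz_l)\ge1/2$ for all $l$. Since $pc\lesssim1$, the integral in \eqref{palm} is bounded below. Moreover,
$$\mathcal C=\binom nk\frac{\Gamma(1+h)^k}{\prod_{j=1}^{2k}\Gamma(h(p_2-n+j))}\prod_{j=1}^k\frac{\Gamma(h(p-n+j))\Gamma(h(p_2+j))}{\Gamma(h(p_1-k+j))\Gamma(1+h(m+j))},$$
which is of order $(np_1)^{hk(d-k)}$ by Stirling's formula. Thus $P(c_*)\ge P(c)\gtrsim1$.

Suppose next that $c_*>1$. Then $d\lesssim c_*$. Since $\alpha c_*<d$ and $4c_*md\le d^2$, both $n$ and $p_1$ are bounded, and $c_*\asymp d$. Stirling's formula gives $C_n^{p_1,p_2}\asymp d^{hnp_1}$. Integrating \eqref{odds} over $[1/c_*,2/c_*]^n$, we obtain
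$$P(c_*)\gtrsim d^{hnp_1}c_*^{-nr_1-hn(n-1)}=(d/c_*)^{hnp_1}\gtrsim1 .$$
This proves \eqref{cl3} and completes the proof of Theorem \ref{main}. \qed

\section{Appendix}

We use the following form of the Killip--Nenciu model \cite[Theorem 2 and Section 5]{KN}. Let $m\ge1$ and $\alpha,d>-1$. Let $y_j\sim\mathrm{Beta}(a_j,b_j)$, $1\le j\le2m-1$, be independent, and put $y_{2m}=0$. Let $\mathsf H$ be the symmetric tridiagonal matrix indexed by $0,\dots,2m-1$, with zero diagonal and
$$\mathsf H_{j-1,j}=\sqrt{y_j(1-y_{j+1})}.$$
Then the eigenvalues of $\mathsf H$ are $\pm\tilde\lambda_i^{1/2}$, where $\tilde\lambda$ is the ensemble $\cJ_m(m+\alpha,m+d)$. The spectral measure of $\mathsf H^2$ at the last basis vector is $\sum_iw_i\delta_{\tilde\lambda_i}$, where $w$ is Dirichlet$(h,\dots,h)$ and independent of $\tilde\lambda$.

\begin{lem}\label{matrix}
Let $\xi_j=y_j/(1-y_j)\sim\mathrm B'(a_j,b_j)$, and let $\tilde\ell_1\ge\dots\ge\tilde\ell_m$ be the odds of $\tilde\lambda$.
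\begin{itemize}
\item[(i)] $\cD(y)=\prod_i(1-y\tilde\ell_i)\mathbf 1_{\{y\tilde\ell_1<1\}}$. The number of $\tilde\ell_i$ above $1/y$ is almost surely the number of sign changes of $(D_j)$.
\item[(ii)] $G=-\log\cD(y)$ is a convex function of $(\log y,\log\xi)$ with values in $[0,\infty]$.
\item[(iii)] Let $m,\alpha,d$ be as in the introduction. The $m$ largest odds of $\cJ_n(p_1,p_2)$ stochastically dominate $(\tilde\ell_1,\dots,\tilde\ell_m)$.
\item[(iv)] $T=\sum_i\tilde\ell_i$ is increasing in each $\xi_j$. If $d\ge2$ and $\eta=\min\{h,1\}$, then $\E T^\eta\le C_\beta(m(m+\alpha))^\eta$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $\mathsf V$ have entries $\mathsf V_{j-1,j}=\sqrt{\xi_j}$ and zeros elsewhere. Put $\mathsf U=\sqrt{1+y}\,I-\mathsf V$. Eliminating $E_j$ from \eqref{rec} gives
$$D_j=(1+\xi_j)D_{j-1}-(1+y)\xi_jD_{j-2},\qquad D_{-1}=D_0=1 .$$
So the $D_j$ are the leading principal minors of $\mathsf A_y=\mathsf U^{\mathsf T}\mathsf U-yI$. This matrix has the same spectrum as $\mathsf U\mathsf U^{\mathsf T}-yI$. Rescaling the latter to unit diagonal turns it into $I-\sqrt{1+y}\,\mathsf H$. Hence
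$$\det\mathsf A_y=\prod_j(1+\xi_j)\prod_i\big(1-(1+y)\tilde\lambda_i\big),$$
and the number of negative eigenvalues of $\mathsf A_y$ is $\#\{i:y\tilde\ell_i>1\}$. Dividing by $\det\mathsf A_0=1$ and using Jacobi's sign rule proves (i).

(ii) Put $t_j=1-D_j/D_{j-1}$. Then $t_0=0$, $t_j=\xi_j(y+t_{j-1})/(1-t_{j-1})$ and $G=-\sum_j\log(1-t_j)$, on the set where all $t_j<1$. The functions $\log(e^a+e^b)$ and $-\log(1-e^a)$ are convex and increasing. By induction, this set and every $\log t_j$ are convex in the logarithmic variables. So is $G$.

(iii) The matrix $\mathsf A_y$ of $\cJ_n(p_1,p_2)$ has that of $\cJ_m(p_1-k,p_2-k)$ as a leading block. By (i) and interlacing, the ordered odds of the former dominate those of the latter. We pass to $\cJ_m(p_1-k,p_2+k)$ by multiplying the density by the decreasing function $\prod_i(1-\lambda_i)^{2hk}$. The density of the ordered points is log-supermodular. By the FKG inequality \cite{KR}, increasing functions are positively correlated under such a density. The new law is therefore stochastically smaller.

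(iv) Differentiating \eqref{rec} at $y=0$ gives $T=\sum_j\tau_j$, where $\tau_0=0$ and $\tau_j=\xi_j(1+\tau_{j-1})$. This proves the monotonicity. We have $b_j=a_{j-1}+h(d+1)$ for $j\ge2$, and $b_1=h(d+1)$. The beta--gamma identities then give $\tau_j\sim\mathrm B'(a_j,h(d+1))$ by induction; compare \cite{CL}. The last diagonal entry of $(I-\mathsf H)^{-1}$ can be computed from the spectral measure, or from $\mathsf U$ at $y=0$. Comparing the two results gives
$$\sum_iw_i\tilde\ell_i=\tau_{2m-1}.$$
Given $\tilde\ell$, the left side has mean $T/m$ and second moment at most $(1+1/h)(T/m)^2$. By the Paley--Zygmund inequality,
$$\mathbb P(T>t)\le4(1+1/h)\,\mathbb P(2m\tau_{2m-1}>t).$$
Finally, $\E\tau_{2m-1}^\eta\le C_\beta(m+\alpha)^\eta$, since $\eta\le1$ and $h(d+1)\ge3\eta$.
\end{proof}

The next lemma uses the notation of Section \ref{nota}. The level $i$ may be any real number in $[0,m]$, except in (iii).

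\begin{lem}\label{det}
Let $x>x_+$.
\begin{itemize}
\item[(i)] $\eps_i$ increases with $i$, and $\eps_i\le\eps(R/R_i)^3$. Also $\delta_i\le\nu_i\eps_i\le\eps_i$ and $\eps\ge c/R$.
\item[(ii)] $\omega\bo/R_i^2-1\le4K_i\eps_i\le8\omega\bo/R_i^2$. In particular, $\theta\le2K_i\eps_i$ and $1/K\le2/d+4\eps$.
\item[(iii)] Suppose that $\eps\le1/2$ and $K\ge1$. For $i=1,\dots,m$,
$$\bar v_i\le5\nu_i,\qquad\mu_i\bar v_i\le(4\eps+1/K)\nu_i,\qquad R_{i-1}-R_i\le2\delta_iR_i .$$
Moreover, $\sum_{i=1}^m(\delta_i+q_i)(R/R_i)^{1/2}$ is bounded by an absolute constant.
\item[(iv)] $\displaystyle-\frac{d\log R}{d\log c}=\frac{\omega\bo-R^2}{2R^2}$ and $\displaystyle\frac{d\log\eps}{d\log c}\ge\frac{\omega\bo}{R^2}\ge\max\{1,K\eps/2\}$.
\item[(v)] $\pi\le\delta_iK_i$, $\ 0\le\Lambda\le2\eps K^2$, and $\big|\sum_{j=1}^{2m-1}\pi_j-\Lambda\big|\le\eps K$.
\end{itemize}
\end{lem}

\begin{proof}
Write $a=i+\alpha$ and $b=i+\alpha+d$. We have $R_i\le\omega\le d\le\bo\le2d$. The identities $R_i^2=\omega^2-4cib=\bo^2-4ca(i+d)$ give
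\begin{equation}\label{elem}
cib\le\omega^2/4,\qquad ci\le\omega/4,\qquad ca\le\bo/2 .
\end{equation}

(i) Both $\eps_iR_i^3$ and $1/R_i$ increase with $i$. Also $\delta_i/\nu_i=c(X+A)(X'+A')/R_i^3\le\eps_i$, and $\eps\ge c\omega\bo/R^3\ge c/R$.

(ii) We have
$$\omega\bo-R_i^2=c(2\alpha\omega+4ib),\qquad K_i\eps_iR_i^2=\frac{c(\omega+i)(\bo+a)}{1+c}.$$
By \eqref{elem}, the two inequalities follow from
\begin{align*}
(1+c)(2\alpha\omega+4ib)&\le2a\omega+3\omega\bo+4i(\bo+a)\le4(\omega+i)(\bo+a),\\
\frac c{1+c}(\omega+i)(\bo+a)&\le(\omega+ci)\bo+ca\omega+cia\le2\omega\bo .
\end{align*}
The bound on $\theta$ follows from $1+2\theta\le\bo/R_i$. If $\bo/R\ge2$, then $4K\eps\ge1$. Otherwise $R\ge d/2$, and $1/K=1/R+c/R\le2/d+\eps$.

(iii) Use unprimed letters for site $2i$. Since $X'+a\le2b$,
$$\frac{\bar v_i}{\nu_i}=\frac{(X+i)(X'+a)}{R_i\,ib}\le\frac{2(1+\theta)}i+\frac2{R_i}\le5 .$$
Since $X-R_i=cib/X\le cib/R_i$,
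$$\frac{\mu_i\bar v_i}{\nu_i}\le\Big(\frac{\theta'}b+\frac a{R_ib}\Big)\Big(1+\frac{cb}{R_i}\Big)\le2\delta_i+\frac{\theta'}{K_i}+\frac1{R_i}\le4\eps+\frac1K .$$
Next, $R_{i-1}^2-R_i^2=4c(S_i-1)$ lies in $[2cS_i,4cS_i]$. This gives $R_{i-1}\le(1+2\delta_i)R_i\le2R_i$ and $\delta_i\le3(R_{i-1}-R_i)/(2R_i)$. So $\sum_i\delta_i(R/R_i)^{1/2}$ is at most an absolute multiple of $R^{1/2}\int_R^\infty r^{-3/2}dr=2$. With $o_i=(\omega^2-R_i^2)^{1/2}$, we also have
$$q_i=\frac{2cS_i}{R_io_i}\le\frac{4(o_i-o_{i-1})}{R_{i-1}}.$$
Hence $\sum_iq_i\le4\int_0^\omega(\omega^2-o^2)^{-1/2}do$, which is an absolute constant.

(iv) The first formula is obtained by differentiating $R^2$. Write
$$\eps=\frac c{R^2}\cdot\frac{\omega+m}R\cdot(\bo+m+\alpha).$$
The last two factors are nondecreasing in $c$, and the first has logarithmic derivative $\omega\bo/R^2$. Now use (ii).

(v) By \eqref{id2},
$$\pi+\pi'=\bar\pi_i:=\frac{c(S_i-R_i)}{(1+c)R_i}\le\delta_iK_i .$$
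This function of $i$ is nonnegative and increasing. Its integral over $[0,m]$ is $\Lambda$, because $dR_i/di=-2cS_i/R_i$. The sum therefore differs from $\Lambda$ by at most $\bar\pi_m\le\eps K$. Finally, take $i=m$ and use $\omega-R\le4cmb/\omega$ and \eqref{elem} to get
$$\frac\Lambda{K^2}\le\frac{2c(1+c)mb}{\omega R^2}\le\frac{2c(mb+\omega^2/4)}{R^3}\le2\eps .\qedhere$$
\end{proof}

\begin{lem}\label{lc}
Let $\mathcal X\in(-\infty,\infty]$ be a convex function of a log-concave random vector, and let $t=\E\min\{1,\mathcal X^2\}$. There are absolute constants $t_0>0$ and $C$ such that, if $t\le t_0$, then
$$\mathrm{Var}(e^{-\mathcal X})\le Ct\,(\E e^{-\mathcal X})^2 .$$
\end{lem}

\begin{proof}
By Pr\'ekopa's theorem, $\Phi(y)=\mathbb P(\mathcal X\le y)$ is log-concave; see also \cite{PV}. We have $\Phi(-1)\le t$ and $\Phi(1)\ge1-t\ge1/2$. If $2t\le e^{-6}$, it follows that
$$\Phi(-1-y)\le t(2t)^{y/2}\le te^{-3y},\qquad y\ge0 .$$
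Hence $\E[e^{-2\mathcal X};\mathcal X\le-1]\le Ct$. On $\{\mathcal X>-1\}$ we have $(e^{-\mathcal X}-1)^2\le C\min\{1,\mathcal X^2\}$. Thus $\E(e^{-\mathcal X}-1)^2\le Ct$. This bounds the variance, and it gives $\E e^{-\mathcal X}\ge1/2$ for small $t_0$.
\end{proof}

\end{document}
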